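# Eliminating Quantifier Alternation from Software Model Checking: A Dichotomy for Guided ∀\*∃\* Hyperproperties over the Integers and the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when software model checking of ∀\*∃\* hyperproperties reduces to model checking without quantifier alternation. We consider *guided* instances, in which the universal traces leave at most countably many control paths for the existential witnesses. The witnesses may still choose unbounded data in every step. Their steps are constrained by conjunctions of predicates from a set Γ of Presburger or semialgebraic predicates that contains the linear inequalities. We prove a dichotomy for every such Γ. If all predicates are *uniform* (over ℤ) or *essentially convex* (over ℝ), then model checking is $\Pi^1_1$-complete, and the alternation can be eliminated. Otherwise it is $\Pi^1_2$-complete, even with a single control path. The upper bounds rest on exact characterizations of infeasible traces. For linear constraints over ℝ and boundedly many control paths, we also construct a *dual program* whose computations are exactly the counterexamples.

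## 1 Introduction

A ∀\*∃\* hyperproperty demands that all executions of a program can be matched by other executions, called witnesses. Refinement and generalized noninterference have this form. A counterexample to such a property comes with an obligation: every potential witness must be shown to fail.

Finkbeiner, Frenkel, Hofmann and Lohse [11] approach this task for HyperTSL(T), a temporal logic of hyperproperties modulo theories. They describe the potential witnesses by an automaton over program statements. From it they remove two kinds of infeasible traces: those with a contradiction inside a short window, and those that end in a terminating cycle. Their algorithm is sound but incomplete. Their alternation-free algorithm is incomplete only because its feasibility test is, whereas they regard the incompleteness for ∀\*∃\* as a consequence of the alternation itself.

This leaves two questions. What are *all* the reasons for which a trace can be infeasible? And when is the alternation really an obstacle, so that even a perfect alternation-free model checker would not suffice?

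The difficulty lies in statements such as $c := *$. They give the witness infinitely many choices, so König's lemma fails: every finite prefix of an execution may have a witness although the whole execution has none. We show that for a large class of constraints, this failure is limited by the number of variables. We also show that no predicate can be added to this class.

*Overview.* In Sec. 3 we separate the control choices of the witness from its data choices, and we state the dichotomy. Control must be restricted, since unrestricted control makes the problem $\Pi^1_2$-complete already for linear inequalities. Our restriction, guidedness, holds for example if the body is an invariant conjunction and the program is branch-free, or if such a body makes the witness copy the branch decisions of a universal trace. It holds in both examples of [11].

In Sec. 4 we characterize infeasible traces in $n$ variables. For uniform constraints over ℤ, infinite branching matters at no more than $n$ points in time. For essentially convex constraints over ℝ, infeasibility is detected after $n+1$ rounds of taking limits of finite runs.

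In Sec. 5 we treat linear constraints over ℝ. Here every infeasible trace has a refutation that can be checked step by step with $O(n^2)$ cells. This yields the dual program, which we demonstrate in Sec. 6.

*Contributions.*

- We classify all Presburger and all semialgebraic constraint languages that contain the linear inequalities. Guided ∀\*∃\* model checking is either equivalent to alternation-free model checking or $\Pi^1_2$-complete. The criterion is decidable for each predicate (Thm. 1).
- We characterize infeasibility for all traces, periodic or not, on the easier side of the dichotomy (Thms. 2 and 3).
- For linear constraints over ℝ and boundedly many control paths, we give a sound and complete automata construction that removes the alternation. It needs no abstraction, strategy or prophecy variable (Thms. 4 and 5).

These are not decidability results, since alternation-free software model checking is itself undecidable.

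**Related Work.** Methods for proving ∀\*∃\* properties of infinite-state programs search for a strategy that builds the witness step by step [4,14]. They are incomplete when the witness depends on the future. For finite-state systems, prophecy variables restore completeness [5]. Symbolic execution finds violations that are visible on finite prefixes [10]. For refinement, the completeness theorem of Abadi and Lamport [1] assumes finite invisible nondeterminism, and Sistla [20] showed that the unrestricted problem is $\Pi^1_2$-complete.

Essential convexity is due to Bodirsky, Jonsson and von Oertzen [7]. They show that it separates polynomial from NP-hard semilinear constraint satisfaction. Our lower bound over ℝ borrows their idea of restricting a predicate to a segment with a gap. Uniformity is inspired by the common recession directions in the representability theorem of Jeroslow and Lowe [15]. We also adapt the Mittag-Leffler argument for inverse limits, facial reduction [8], the independence of disequations [16], and invariants with Farkas multipliers [9]. Duality for infinite-horizon linear programs has been studied under regularity conditions, e.g., in [19].

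The closest results on infeasibility concern linear-constraint loops [3], which repeat one polyhedron forever. Recent preprints show that their termination is decidable over ℝ [21,22] and $\Pi^0_2$-complete over ℤ [21], and relate integer nontermination to finitely branching trees [23]. Our constraints need not be polyhedral, and they change arbitrarily over time because they depend on the universal traces.

## 2 Preliminaries

*Theories.* In the *integer theory*, the set of values is $\mathbb V=\mathbb Z$, and the predicates are the Presburger-definable relations. In the *real theory*, $\mathbb V=\mathbb R$, and the predicates are the relations definable in $(\mathbb R,+,\cdot,<)$. Both theories have effective quantifier elimination, over ℤ with congruences.

*A program automaton* is a Büchi automaton whose transitions are labeled with predicates $R(u,u')$ on the current and next values of its variables. A *computation* is a sequence $u_0u_1\dots$ for which some accepting path has a $t$-th label that holds for $(u_t,u_{t+1})$, for all $t$. Initial conditions are part of the first label. Formulas consist of trace quantifiers and an LTL body, whose atoms are predicates on current and next values.

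The statements, predicate terms and update terms of [11] are special cases of this notation. Conversely, one of our steps can be simulated by a fixed sequence of their statements, which saves the old values and chooses new ones. The formula is then evaluated at the ends of these sequences.

*A trace* in $n$ variables is a sequence $\sigma=R_0R_1\dots$ of relations $R_t\subseteq\mathbb V^n\times\mathbb V^n$. A *run of length $T$* is a tuple $\rho=(\rho_0,\dots,\rho_T)$ with $(\rho_t,\rho_{t+1})\in R_t$ for all $t<T$. We write $\mathrm{Run}_T$ for the set of these runs, $\rho|_s$ for $(\rho_0,\dots,\rho_s)$, and $\|\cdot\|$ for the maximum norm. The trace is *feasible* if it has an infinite run. Two runs that agree at time $t$ can be *spliced*: follow the first up to $t$ and the second afterwards.

*Complexity.* A set is $\Pi^1_1$ if it has a definition $\forall\alpha.\,\theta$, and $\Pi^1_2$ if it has a definition $\forall\alpha\exists\beta.\,\theta$. Here $\alpha,\beta$ range over sets of numbers and $\theta$ is arithmetical. We code reals by their rational cuts, so first-order statements about reals are uniformly arithmetical.

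In both theories, it is $\Pi^1_1$-complete whether a program automaton has no computation. Hardness comes from recurrence in nondeterministic counter machines [2]. The same holds for model checking ∀\* formulas. A $\Pi^1_2$-complete problem remains undecidable with an oracle for these problems.

## 3 Guided Instances and Tame Predicates

Consider a program and a formula $\forall^*\exists^*.\psi$. Let $\mathcal U$ be the self-composition for the universal quantifiers, with variables $u$. Let $\mathcal W$ be the product of the self-composition for the existential quantifiers with an automaton for $\psi$. Its labels have the form $R(u,u',x,x')$, where $x$ lists the $n$ witness variables.

We call any pair $(\mathcal U,\mathcal W)$ of this type an *instance*. A *counterexample* is a computation $u$ of $\mathcal U$ for which no $x$ makes $(u,x)$ a computation of $\mathcal W$. Model checking asks whether there is no counterexample.

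**Definition 1.** A *candidate* for $u$ is an accepting path of $\mathcal W$ such that, for all $t$, the $t$-th label is satisfiable after substituting $(u_t,u_{t+1})$. An instance is *guided* if every computation of $\mathcal U$ has at most countably many candidates. It is *$N$-guided* if every computation has at most $N$.

Substituting $u$ turns each candidate into a trace. Thus $u$ is a counterexample iff all its candidates are infeasible.

**Definition 2.** A *constraint language* is a set Γ of predicates of one of the two theories that contains all strict and non-strict linear inequalities. Their coefficients are integers over ℤ and algebraic numbers over ℝ. An instance is *over Γ* if every label of $\mathcal W$ is the conjunction of an arbitrary predicate on $(u,u')$ and of predicates from Γ applied to variables among $u,u',x,x'$.

There is no restriction on $\mathcal U$.

**Definition 3.** A vector $d\in\mathbb Q^m$ is a *direction* of a Presburger set $S\subseteq\mathbb Z^m$ at $p\in S$ if $p+k!\,d\in S$ for all large $k$. The set $S$ is *uniform* if it has the same directions at all its points.

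A set $S\subseteq\mathbb R^m$ is *essentially convex* [7] if, for all $p,q\in S$, only finitely many points between $p$ and $q$ lie outside $S$.

A predicate is *tame* if it is uniform (over ℤ) or essentially convex (over ℝ).

*Example 1.* Over ℤ, linear inequalities, linear disequations, congruences and all finite relations are tame. An integer witness may therefore choose a fresh bit $b$ in every step and execute $x:=x-1-b$. Over ℝ, all convex predicates are tame, and so are polynomial disequations and the clause $x\ne y\vee z\le0$. The predicate $x\le0\vee y\le0$ is tame in neither theory.

Tameness is preserved by conjunction, by adding or identifying variables, and by substituting values. Hence the candidates of an instance over a tame language are traces of tame relations.

Tameness is also decidable. Over ℝ, it says that no segment between points of $S$ contains an interval outside $S$, which is a first-order sentence. Over ℤ, see App. A.1.

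**Theorem 1.** *Let Γ be a constraint language over ℤ or over ℝ.*

1. *If all predicates in Γ are tame, then model checking guided instances over Γ is $\Pi^1_1$-complete. In particular, these instances can be effectively translated into equivalent alternation-free model checking problems.*
2. *Otherwise, the problem is $\Pi^1_2$-complete, even for 1-guided instances in which $\mathcal W$ has one state.*
3. *Without guidedness, the problem is $\Pi^1_2$-complete for every Γ.*

Guidedness is a promise on the input, and the translation does not test it. The hard instances in (2) are formulas
$$\forall\pi\exists\pi'.\ \theta\rightarrow\Box\bigwedge\nolimits_i(g_i\rightarrow C_i)$$
on the program that assigns arbitrary values to its variables. Here $\theta$ and the mutually exclusive guards $g_i$ mention only $\pi$, and each $C_i$ is a conjunction over Γ.

*Proof (sketch).* By the results of Sec. 4, a tame trace is infeasible iff a certain certificate *exists*. A counterexample can therefore be guessed together with its certificates. Conversely, a single predicate that is not tame lets the witness choose an infinite branch in a tree that the universal trace enumerates. The full proof is in App. A.5. □

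## 4 Characterizing Infeasible Traces

### 4.1 Integer Traces

**Definition 4.** A run is *live* if it can be extended to every finite length. A trace is *escaping* if there is a time $s$ such that, for every $k$, there is a $T\ge s$ for which no $\rho\in\mathrm{Run}_T$ satisfies $\|\rho|_s\|\le k$.

In an escaping trace, long runs need large values within a fixed initial period. Such a trace is infeasible.

*Example 2.* The trace that repeats $y\ge0\wedge y'=y-1$ is escaping with $s=0$. The trace that repeats
$$x\ge0\ \wedge\ y\ge0\ \wedge\ \big((x'=x\wedge y'=y-1)\ \vee\ x'=x-1\big)$$
is infeasible but not escaping. A run that starts with $x=s+1$ can postpone its choice of a large $y$ beyond time $s$.

Uniformity rules out the second behavior.

**Theorem 2.** *Let $\sigma$ be a trace of uniform Presburger relations in $n$ variables. For all but at most $n$ values of $s$, every live run of length $s$ has a live extension of length $s+1$. Consequently, $\sigma$ is infeasible iff it is escaping.*

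*Proof (sketch).* Fix a late time $t$. The unbounded effects that choices after time $s$ can have at time $t$ span a subspace of $\mathbb Q^n$. As $s$ grows, this subspace shrinks at most $n$ times. When it does not shrink, large choices at time $s+1$ can be replaced by later choices with exactly the same effect. See App. A.1. □

### 4.2 Real Traces

Over ℝ, a convex trace can be infeasible without escaping, as Sec. 6 shows. The distant future may force an equation that holds only in the limit, and this equation may have further consequences. We therefore iterate.

**Definition 5.** A *frame* is a sequence $A=(A_t)$ of affine subspaces of $\mathbb R^n$, possibly empty. Let $\mathrm{Run}^A_T$ be the set of runs with $\rho_t\in A_t$ for all $t\le T$, and let
$$X_t(A)=\bigcap_{T\ge t}\mathrm{cl}\,\{\rho_t\mid\rho\in\mathrm{Run}^A_T\}.$$
Define frames $A^i$ by $A^0_t=\mathbb R^n$ and $A^{i+1}_t=\mathrm{aff}\,X_t(A^i)$, the affine hull.

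**Theorem 3.** *A trace of essentially convex semialgebraic relations in $n$ variables is infeasible iff $A^{n+1}_t=\emptyset$ for some $t$.*

The relations may have arbitrary real coefficients. The proof is in App. A.3.

## 5 Dual Programs

The translation in Thm. 1 goes through $\Pi^1_1$-completeness and does not preserve the structure of the program. We now give a direct construction for an important case.

An instance over ℝ is *linear* if every label of $\mathcal W$ is the conjunction of a predicate on $(u,u')$ and of constraints $g\ge0$ and $h\ne0$, where $g,h$ are affine in $(x,x')$. Their coefficients may be polynomials in $(u,u')$. A strict inequality is written as $g\ge0\wedge g\ne0$. The candidates of such an instance yield *linear traces*.

### 5.1 Refuting a Linear Trace

**Definition 6.** A *pivot* of a linear trace is a triple $(r,h,s)$ with $r<s$, where $h$ is the constant 1 or $h\ne0$ is a constraint of step $r$. For each sign, the *tightened trace* consists of the following lists $S_t$ of inequalities in $x,x'$ and two parameters $\kappa,\varepsilon$:

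- the constraints $g\ge0$ of step $t$;
- if $t<s$, the bounds $-\kappa\le x_i\le\kappa$ and $-\kappa\le x_i'\le\kappa$ for all $i$;
- if $t=r$, the inequality $\pm h\ge\varepsilon$.

We write $[k]$ for the substitution $\kappa=k$, $\varepsilon=1/k$. We identify an inequality $g\ge0$ with the function $g$. A *combination* is a linear combination with nonnegative coefficients.

**Definition 7.** A *refutation* of a tightened trace has two parts.

- *Invariants.* For each $t$ there is a list $I_t$ of $n+1$ affine inequalities in $(x,\kappa,\varepsilon)$. The members of $I_0$ are $0\ge0$. Every member of $I_{t+1}(x')$ is a combination of $I_t(x)$ and $S_t$.
- *Windows.* There are times $0=a_0<a_1<\cdots$ and numbers $k_j\ge1$ with $k_{j+1}\ge k_j+1$. For each $j$ there are affine functions $f_t$ on $\mathbb R^n$, for $a_j\le t\le a_{j+1}$. The first is a combination of $I_{a_j}[k_j]$, each difference $f_{t+1}(x')-f_t(x)$ is a combination of $S_t[k_j]$, and the last is the constant $-1$.

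A refutation is thus an infinite sequence of local contradictions, under weaker and weaker assumptions on the first $s$ steps. They all share one invariant of fixed size.

**Theorem 4.** *A linear trace over ℝ is infeasible iff it has a pivot for which both tightened traces have a refutation.*

### 5.2 The Construction

The *checker* for a candidate guesses a pivot and two refutations while it reads the trace. For each sign, it stores the coefficients of $I_t$ and $f_t$ and the current $k_j$. Its control state records whether the times $r$ and $s$ have passed. Each transition asserts the equations of Def. 7 for suitable nonnegative multipliers. The checker accepts if it passes $s$ and closes infinitely many windows for both signs.

The *dual program* $\mathcal D_N$ runs $\mathcal U$ and guesses at most $N$ paths of $\mathcal W$. It verifies that these are exactly the candidates, and it runs a checker on each of them.

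**Theorem 5.** *Given a linear instance over ℝ and a number $N$, one can compute a program automaton $\mathcal D_N$ in the real theory, with $O(Nn^2)$ variables besides $u$. Its computations, projected to $u$, are exactly the counterexamples that have at most $N$ candidates. In particular, an $N$-guided linear instance holds iff $\mathcal D_N$ has no computation.*

Both theorems are proved in App. A.4. The remaining question about $\mathcal D_N$ is a fair termination problem, the same kind of problem that [11] obtains for alternation-free formulas.

Over ℤ, Thm. 2 gives a checker for uniform traces that uses unbounded memory. It guesses $s$ and records the trace read so far. It increments $k$ whenever this prefix has no run with $\|\rho|_s\|\le k$, and it accepts if this happens infinitely often.

## 6 Demonstration of the Construction

**Generalized Noninterference.** A program starts with an arbitrary noise bound $c$. In each step, it reads a secret $i$, chooses noise $e$, and outputs $o$:
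$$c'=c\ \wedge\ -c\le e\le c\ \wedge\ o=i+e .$$
We check $\forall\pi\exists\pi'.\,\Box(i_{\pi'}=0\wedge o_{\pi'}=o_\pi)$. The instance is linear and 1-guided. A witness needs $c_{\pi'}\ge|o_\pi|$ at all times, so the counterexamples are the executions with unbounded output.

Every finite prefix has a witness, so bounded methods find no violation. The algorithm of [11] finds none either. It reports only statement sequences all of whose executions are counterexamples. Here there is just one sequence, and its all-zero execution is its own witness.

The dual program chooses the pivot $(0,1,1)$. The negative sign is refuted by the invariant $-1-\varepsilon\ge0$. For the positive sign, it keeps the invariant $\kappa-c_{\pi'}\ge0$. A window carries $f=k-c_{\pi'}$ until a step with $|o_\pi|>k$, where the constraints of that step turn $f$ into a negative constant. Infinitely many windows close exactly if the output is unbounded.

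**Why Several Rounds Are Needed.** Consider the convex trace whose step $t$ is
$$y'=y,\quad 0\le y\le\tfrac1{t+1},\quad z\ge0,\quad a^2\le yz,\quad c\ge0,\quad c'=c-1+a .$$
It is not escaping. Given $s$ and $T$, take $y=1/T$ and $c_0=s+1$, with $a=z=0$ up to time $s$, and $a=1$, $z=T$ afterwards. The first round of Def. 5 discovers $y=0$. This forces $a=0$, and the second round yields the empty frame.

## 7 Conclusions

For guided instances over integer and real arithmetic, we have determined exactly which constraint languages allow the ∀\*∃\* alternation to be eliminated. With tame constraints, unbounded nondeterminism in the witness adds no complexity. A single further predicate makes elimination impossible. For linear real constraints and boundedly many candidates, the elimination is an explicit product construction.

We leave open whether all tame real languages have dual programs with finitely many cells, and what happens with further alternations. The construction has not been implemented.

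## A Detailed Correctness Proofs

### A.1 Proof of Theorem 2

A Presburger set is a Boolean combination of congruences and inequalities $a\cdot x\ge b$. It is also a finite union of *linear sets* $b_i+\mathbb NP_i$, where $P_i$ is a finite set of *periods* [12].

For large $k$, the atoms that hold at $p+k!\,d$ are determined as follows.

> (∗) An inequality with $a\cdot d\ne0$ holds iff $a\cdot d>0$. Every other atom has the same truth value as at $p$.

Hence directions are invariant under positive scaling. Moreover, "the integer vector $d$ is a direction at $p$" is a Presburger formula, so uniformity is decidable.

**Lemma 1.** *The directions of a nonempty uniform set $S$ form a convex cone $D$.*

*Proof.* Every vector in the rational cone generated by $P_i$ is a direction at $b_i$. Conversely, let $d$ be a direction at $p$. For some $i$ and infinitely many $k$, we have $d+(p-b_i)/k!\in\mathrm{cone}(P_i)$. This cone is closed, so it contains $d$. Thus $D=\bigcup_i\mathrm{cone}(P_i)$.

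Let $d,e\in D$. We claim that $d+\epsilon e\in D$ for all small rational $\epsilon>0$. Take $p\in S$ and $q=p+k!\,e\in S$, with $k$ large enough for (∗). For small $\epsilon$, the sign of $a\cdot(d+\epsilon e)$ is that of $a\cdot d$ if this is nonzero, and that of $a\cdot e$ otherwise. By (∗), the points $p+j!\,(d+\epsilon e)$ and $q+j!\,d$ satisfy the same atoms for large $j$. The second point lies in $S$ by uniformity. This proves the claim.

The set $\{\epsilon\ge0\mid d+\epsilon e\in D\}$ contains 0 and is a finite union of closed intervals with rational endpoints. By the claim, applied to $d+\epsilon e$ and $e$, none of its maximal intervals has a right endpoint. Hence $d+e\in D$. □

*Proof (Theorem 2).* We may assume that every $\mathrm{Run}_T$ is nonempty, since otherwise there is no live run and the trace is escaping. As a conjunction of uniform relations, $\mathrm{Run}_T$ is uniform. Let $D^T_s$ be the convex cone of its directions $d$ with $d_0=\dots=d_s=0$. Truncation maps $D^{T+1}_s$ into $D^T_s$.

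Fix $t$. For $s\le t$, the span of $\{d_t\mid d\in D^T_s\}$ decreases with $T$, so it has a final value $L_s$. The chain $\mathbb Q^n\supseteq L_0\supseteq\dots\supseteq L_t$ has at most $n$ strict steps. As $t$ is arbitrary, it suffices to prove the extension property for every $s<t$ with $L_s=L_{s+1}=:L$.

Choose $T_0\ge t$ at which both spaces have their final value. Fix a quantifier-free formula for $\mathrm{Run}_{T_0}$ and a common multiple $m$ of its moduli. Let $Y$ be the span of $D^{T_0}_{s+1}$, and let
$$\Lambda=\{y_t\mid y\in Y,\ \text{all entries of } y \text{ lie in } m\mathbb Z\}.$$
The map $y\mapsto y_t$ sends $Y$ onto $L$. Therefore $\Lambda$ has finite index in $L\cap\mathbb Z^n$.

Let $p$ be a live run of length $s$. Its extensions in $\mathrm{Run}_{T_0}$ form a finite union of linear sets. Their periods vanish up to time $s$ and are directions, so they lie in $D^{T_0}_s$. The values of these extensions at time $t$ thus lie in finitely many cosets of $L\cap\mathbb Z^n$, and hence in finitely many cosets of $\Lambda$.

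One of these cosets contains $\rho_t$ for arbitrarily long extensions $\rho$ of $p$. Fix an extension $\tau\in\mathrm{Run}_{T_0}$ of $p$ with $\tau_t$ in this coset. We show that $\tau|_{s+1}$ is live.

Let $\rho$ be one of these long extensions, of length $T\ge T_0$. Write $\rho_t=\tau_t+y_t$, with $y$ as in the definition of $\Lambda$. The convex cone $\{\beta_t\mid\beta\in D^T_{s+1}\}$ spans $L$, so it contains a nonempty open subset $O$ of $L$. The set $\{\gamma\in D^{T_0}_{s+1}\mid\gamma_t\in O\}$ is nonempty, by truncation, and it is open in the convex cone $D^{T_0}_{s+1}$. It therefore contains a nonempty open subset of $Y$.

Choose $\gamma$ in this subset such that $a\cdot\gamma\ne0$ for every linear form $a$ of the formula that does not vanish on $Y$. Choose $\beta\in D^T_{s+1}$ with $\beta_t=\gamma_t$.

For large $k$, uniformity gives $\tau+k!\,\gamma\in\mathrm{Run}_{T_0}$ and $\rho+k!\,\beta\in\mathrm{Run}_T$. By (∗) and the choice of $\gamma$ and $m$, the point $\tau+y+k!\,\gamma$ satisfies the same atoms as $\tau+k!\,\gamma$, so it is a run as well. At time $t$ it agrees with $\rho+k!\,\beta$. Splicing these two runs gives a run of length $T$. It extends $\tau|_{s+1}$, because $y$ and $\gamma$ vanish up to time $s+1\le t$. This proves the first statement.

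If $\sigma$ is not escaping, then for every $s$, one of finitely many bounded prefixes of length $s$ is live. Take $s$ beyond all exceptional values and extend this prefix step by step to an infinite run. The converse is immediate. □

### A.2 Two Lemmas on Convex Traces

We use the following facts about the relative interior of a convex set $C$ [18, §6]. The set $\mathrm{ri}\,C$ is dense in $C$ and equals $\mathrm{ri}\,\mathrm{cl}\,C$. Linear maps commute with ri. A proper convex combination of a point of $\mathrm{ri}\,C$ and a point of $\mathrm{cl}\,C$ lies in $\mathrm{ri}\,C$.

Consider a trace of closed convex relations over ℝ. Let $Z$ be its set of infinite runs, and let
$$G_s=\bigcap_{T\ge s}\mathrm{cl}\,(\mathrm{Run}_T|_s).$$
This is a convex subset of $\mathrm{Run}_s$, and $G_{s+1}|_s\subseteq G_s$.

**Lemma 2.** *Let $Z\neq\emptyset$, and let $h_0,h_1,\dots$ be polynomials, each in finitely many coordinates. If none of them vanishes on all of $Z$, then they are all nonzero at some point of $Z$.*

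*Proof.* The set $Z$ is convex and closed in the completely metrizable space $(\mathbb R^n)^{\mathbb N}$. The subset where $h_i\ne0$ is open in $Z$. It is also dense, since $h_i$ has only finitely many zeros on any segment that ends in this subset. Apply Baire's theorem. □

**Lemma 3.** *Assume that (a) all relations are polyhedra, or (b) $G_t$ meets $\mathrm{ri}\,\mathrm{Run}_t$ for infinitely many $t$. Then $Z|_s$ is dense in $G_s$ for all large $s$.*

*Proof.* If some $G_s$ is empty, then so are all later ones, and we are done. Otherwise, we show that $G_{s+1}|_s$ is dense in $G_s$ for all but at most $n$ values of $s$. This suffices: density implies $(\mathrm{ri}\,G_{s+1})|_s=\mathrm{ri}\,G_s$, so for large $s$ every point of $\mathrm{ri}\,G_s$ extends to an infinite run.

Fix $t$, in case (b) one of the given times. For $s\le t$, let $B_s$ be the space of linear forms $f$ on $\mathbb R^n$ with the following property. For some $T\ge t$, the value $f(\rho_t)$ is bounded on every subset of $\mathrm{Run}_T$ on which $\rho|_s$ is bounded. The chain $B_0\subseteq\dots\subseteq B_t$ has at most $n$ strict steps. As $t$ is arbitrarily large, it suffices to prove density when $s<t$ and $B_s=B_{s+1}$.

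Let $L$ be the common kernel of the forms in $B_s$. Let $K$ exceed the norm of some point of $G_{s+1}$.

*Step 1. For all $T\ge t$ and $d\in L$, there are $\alpha,\beta\in\mathrm{Run}_T$ with $\alpha_t-\beta_t=d$ and $\|\alpha|_{s+1}\|,\|\beta|_{s+1}\|\le K$.*

Let $Y=\{\alpha\in\mathrm{Run}_T\mid\|\alpha|_{s+1}\|\le K\}$. It contains a run $\alpha^\circ$ for which the inequality is strict. The set $\Delta=\{\alpha_t-\beta_t\mid\alpha,\beta\in Y\}$ is convex and symmetric.

Suppose that a linear form $f$ is bounded above on $\Delta$. Then $f(\alpha_t)$ is bounded on $Y$. Every subset of $\mathrm{Run}_T$ with bounded prefixes of length $s+1$ is mapped into $Y$ by a fixed contraction towards $\alpha^\circ$. Hence $f\in B_{s+1}$, and $f(d)=0$. So no linear form strictly separates $2d$ from $\mathrm{cl}\,\Delta$, which gives $2d\in\mathrm{cl}\,\Delta$. Since $0\in\mathrm{ri}\,\Delta$, we get $d\in\Delta$.

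*Step 2. For a dense set of points $p\in G_s$, there are runs $\rho^j$ whose lengths tend to infinity, and a bounded sequence $\tau^j\in\mathrm{Run}_t$, such that $\tau^j|_s=\rho^j|_s\to p$ and $\rho^j_t-\tau^j_t\in L$.*

Take $p\in G_s$ and runs $\rho^j$ of growing length with $\rho^j|_s\to p$. Let $\Phi(\rho)=(\rho|_s,\ \rho_t+L)$, with second component in $\mathbb R^n/L$. The sequence $\Phi(\rho^j)$ is bounded, by the definition of $B_s$ applied to a basis. We need bounded preimages in $\mathrm{Run}_t$.

In case (a), Hoffman's bound [13] provides them. For a polyhedron $Q$ and a linear map $\Phi$, it gives a constant $H$ such that each $v\in\Phi(Q)$ has a preimage in $Q$ of norm at most $H(1+\|v\|)$.

In case (b), pass to a subsequence on which $\Phi(\rho^j)$ converges. Take $q\in G_t\cap\mathrm{ri}\,\mathrm{Run}_t$ and runs $\xi^j$, as long as $\rho^j$, with $\xi^j|_t\to q$. Replace $\rho^j$ by $(1-\eta)\rho^j+\eta\xi^j$ for a small $\eta>0$. This moves $p$ arbitrarily little. Now the limit of $\Phi(\rho^j)$ lies in $\mathrm{ri}\,\Phi(\mathrm{Run}_t)$, so a simplex in $\Phi(\mathrm{Run}_t)$ contains almost all $\Phi(\rho^j)$. Choose preimages of its vertices and take $\tau^j$ in their convex hull.

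*Step 3.* Let $p$ be as in Step 2, and let $0<\epsilon<1$. Step 1 gives runs $\alpha^j,\beta^j$, as long as $\rho^j$, with
$$\epsilon(\alpha^j_t-\beta^j_t)=(1-\epsilon)(\rho^j_t-\tau^j_t).$$
The runs $(1-\epsilon)\tau^j+\epsilon\,\alpha^j|_t$ and $(1-\epsilon)\rho^j+\epsilon\beta^j$ agree at time $t$, so we can splice them. The resulting runs become arbitrarily long, and their prefixes of length $s+1$ are bounded. A limit point of these prefixes lies in $G_{s+1}$. Its restriction to length $s$ is within $\epsilon(\|p\|+K)$ of $p$. This proves density. □

### A.3 Proof of Theorem 3

By induction, an infinite run stays inside every frame $A^i$. Conversely, suppose that all $A^{n+1}_t$ are nonempty. For each $t$, the chain $A^0_t\supseteq\dots\supseteq A^{n+1}_t$ has at most $n$ strict steps. Hence there is an $i\le n$ with $A^i_t=A^{i+1}_t$ for infinitely many $t\ge1$. Call these times *stable*, and put $A=A^i$. All sets $\mathrm{Run}^A_T$ are nonempty.

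The affine hull of $\{(\rho_t,\rho_{t+1})\mid\rho\in\mathrm{Run}^A_T\}$ decreases with $T$. Let $E_t\subseteq A_t\times A_{t+1}$ be its final value, and let $C_t=\mathrm{cl}(R_t\cap E_t)$. As the closure of an essentially convex set, $C_t$ is convex. From now on, $\overline{\mathrm{Run}}_T$, $G_s$ and $Z$ refer to the trace $C_0C_1\dots$. By the choice of the $E_t$:

> (†) For each $T$, all sufficiently long runs of $R_0R_1\dots$ inside $A$ have their prefix of length $T$ in $\overline{\mathrm{Run}}_T$.

Let $t$ be stable. The convex hull of $X_t(A)$ has a nonempty interior $O$ in $A_t$. For $T>t$, the convex set $\{\rho_t\mid\rho\in\overline{\mathrm{Run}}_T\}\subseteq A_t$ has $X_t(A)$ in its closure, by (†). It therefore contains $O$.

By splicing, every run in $\overline{\mathrm{Run}}_t$ that ends in $O$ is live. So $G_t$ contains a nonempty relatively open subset of $\overline{\mathrm{Run}}_t$, and Lemma 3(b) applies. For large stable $t$, it follows that $Z|_t$ has the same affine hull as $\overline{\mathrm{Run}}_t$.

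Together with (†), this shows that for every $r$, the convex set $\{(z_r,z_{r+1})\mid z\in Z\}$ has affine hull $E_r$. It thus has nonempty interior in $E_r$.

For a nonempty semialgebraic set $S$, the set $\mathrm{cl}\,S\setminus S$ has smaller dimension than $S$, and taking the Zariski closure preserves dimension [6, §2.8]. Hence some polynomial $h_r$ vanishes on $C_r\setminus R_r$ but not on all of $E_r$. Then $h_r(z_r,z_{r+1})$ does not vanish on all of $Z$. Lemma 2 yields a $z\in Z$ with $h_r(z_r,z_{r+1})\ne0$ for every $r$. This is an infinite run of $R_0R_1\dots$. □

### A.4 Proof of Theorems 4 and 5

*Proof (Theorem 4).* $\Leftarrow$ Suppose that $x$ is an infinite run. Since $h(x_r,x_{r+1})\ne0$, there is a sign for which $x$ satisfies all $S_t[k]$, for every large $k$. By induction, $x_t$ then satisfies $I_t[k]$. In a late window, we get $f_t(x_t)\ge0$ throughout. This contradicts the last value $-1$.

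$\Rightarrow$ Drop the disequations, and let $Z$ and $G_s$ refer to the resulting polyhedral trace. If $Z$ is empty, take $r=0$ and $h=1$. Otherwise, by Lemma 2, some step $r$ has a disequation $h\ne0$ such that $h$ vanishes on $Z$. In both cases, Lemma 3(a) gives an $s>r$ such that $h$ vanishes on $G_s$. We use the pivot $(r,h,s)$.

Fix a sign. For every $k\ge1$, some finite prefix $S_0[k],\dots,S_{T-1}[k]$ has no run. Otherwise, the bounded prefixes of length $s$ of such runs would have a limit point in $G_s$ with $|h|\ge1/k$.

We construct the lists $I_t$ together with infinite sets $K_t$ of positive integers, such that:

> (‡) For each $k\in K_t$, there is a $T>t$ for which $I_t[k],S_t[k],\dots,S_{T-1}[k]$ have no common solution $x_t,\dots,x_T$.

This holds for $t=0$ with all positive integers. Given $I_t$, eliminate $x$ from $I_t$ and $S_t$ by Fourier–Motzkin elimination, treating $\kappa,\varepsilon$ as variables. The result is a finite list $J$ of combinations that describes the projection to $(x',\kappa,\varepsilon)$.

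Let $k\in K_t$, and take $T\ge t+2$ as in (‡). Let $V\subseteq\mathbb R^n$ be the convex set of points from which $S_{t+1}[k],\dots,S_{T-1}[k]$ has a run. No point of $V$ satisfies $J[k]$. By Helly's theorem, a finite family of convex sets in $\mathbb R^n$ with empty intersection has such a subfamily of size at most $n+1$. So at most $n+1$ members of $J[k]$ already exclude $V$.

Since $J$ is finite, one choice of members works for infinitely many $k\in K_t$. These members, padded with $0\ge0$, form $I_{t+1}$, and these $k$ form $K_{t+1}$.

It remains to define the windows. Given $a_j$, choose a sufficiently large $k_j\in K_{a_j}$, and let $a_{j+1}$ be the time $T$ from (‡). By Farkas' lemma, some combination of the inequalities in (‡) is the constant $-1$. Let $f_t$ be the part of this sum that comes from $I_{a_j}$ and from the steps before $t$. It involves no variable later than $x_t$. It also equals $-1$ minus the remaining part, which involves no variable earlier than $x_t$. So $f_t$ is a function of $x_t$ alone, and these functions satisfy Def. 7. □

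*Proof (Theorem 5).* Whether a label of $\mathcal W$ is satisfiable is a predicate on $(u,u')$. A program can thus determine, in each step, the set of transitions with satisfiable labels. These sets form a word over a finite alphabet.

For $j\le N$, the statement "the paths $p_1,\dots,p_j$ are candidates, and there is no other candidate" is definable in monadic second-order logic over this word. By Büchi's theorem, we can compute a Büchi automaton for it. Take its product with $\mathcal U$ and $j$ checkers, and let $\mathcal D_N$ be the union of these products for $0\le j\le N$.

Every condition of Def. 7 relates two consecutive times and is a predicate of the real theory. Each checker stores $O(n^2)$ numbers. By Thm. 4, a checker has an accepting computation iff its candidate is infeasible. □

### A.5 Proof of Theorem 1

**Upper bounds.** Model checking is in $\Pi^1_2$ by its definition. Now let Γ be tame. We first show that infeasibility of a candidate is $\Sigma^1_1$, uniformly in the instance, in $u$, and in the candidate. Over ℤ it is even arithmetical, by Thm. 2.

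Over ℝ, a candidate is infeasible iff there are frames $B^0,\dots,B^{n+1}$ such that $B^0=A^0$, all inclusions $X_t(B^i)\subseteq B^{i+1}_t$ hold, and some $B^{n+1}_t$ is empty. Indeed, infinite runs stay inside such frames, and Thm. 3 gives the other direction.

By compactness, $X_t(B^i)\subseteq B^{i+1}_t$ holds iff for every closed rational ball disjoint from $B^{i+1}_t$, there is a $T\geq t$ such that no run in $\mathrm{Run}^{B^i}_T$ is in this ball at time $t$. For a fixed ball and a fixed $T$, these are first-order statements about finitely many reals. The condition on the frames is therefore arithmetical.

We now use two classical facts.

- A countable set that is $\Sigma^1_1$ in $u$ has only members that are $\Delta^1_1$ in $u$. This is the effective perfect set theorem [17, 4F.1].
- The class $\Pi^1_1$ is closed under the quantifier "there is a $p$ that is $\Delta^1_1$ in $u$" [17, 4D.3].

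The set of candidates is arithmetical in $u$. By the first fact, a guided instance holds iff every computation $u$ of $\mathcal U$ has a feasible candidate that is $\Delta^1_1$ in $u$. By the second fact, this statement is $\Pi^1_1$.

For $\Pi^1_1$-hardness, let $\mathcal W$ have no accepting path. The instance then holds iff $\mathcal U$ has no computation. The translation in (1) exists because model checking ∀\* formulas is $\Pi^1_1$-complete.

**Lower bounds.** By Kleene's normal form, a $\Pi^1_2$ statement can be effectively written as follows: for every $\alpha\in\{0,1\}^\omega$, the tree $\mathcal T_\alpha\subseteq\mathbb N^*$ has an infinite branch. Membership of $w$ in $\mathcal T_\alpha$ is computable from $w$ and the first $|w|$ bits of $\alpha$.

In both reductions, $\mathcal U$ guesses $\alpha$ bit by bit and simulates a counter machine that goes through all $w\in\mathbb N^*$. We arrange that a witness exists iff $\mathcal T_\alpha$ has an infinite branch.

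*The real case.* Let $S\in\Gamma$ not be essentially convex. There are $p,q\in S$ such that $\Lambda=\{\lambda\mid p+\lambda(q-p)\in S\}$ misses infinitely many points of $[0,1]$. As $\Lambda$ is semialgebraic, it misses an open subinterval of $[0,1]$. Let $(a,b)$ be a maximal one, so that $a,b\in\mathrm{cl}\,\Lambda$. These requirements are first-order, so we can choose $p,q,a,b$ algebraic.

Put $M=2/(b-a)$. The automaton $\mathcal W$ has one accepting state and one loop, with label
$$c'=c,\quad 0\le c\le1,\quad v=p+\lambda(q-p),\quad S(v),\quad r-M(b-\lambda)<c<\ell+M(\lambda-a).$$
Here $c,\lambda,v$ belong to the witness, and $\ell\le r$ are variables of $\mathcal U$ with values in $[0,1]$.

If $\lambda\le a$, the label implies $c<\ell$. If $\lambda\ge b$, it implies $c>r$. Conversely, if $c<\ell$, then any $\lambda\in\Lambda$ with $\lambda\le a$ that is close enough to $a$ satisfies the label, because the lower bound on $c$ is then at most $-1$. The case $c>r$ is symmetric. So a witness exists iff some $c\in[0,1]$ avoids all intervals $[\ell,r]$ that $\mathcal U$ ever presents.

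Assign the interval $[0,1]$ to the root of $\mathbb N^*$. If $w$ has the interval $J_w=[e-\delta,e]$, assign
$$J_{wi}=[\,e-\delta2^{-i-1},\ e-\delta2^{-i-2}\,]$$
to its $i$-th child. The children have disjoint interiors, lie in the interior of $J_w$, and cover $[e-\delta/2,e)$.

If $w\notin\mathcal T_\alpha$, then $\mathcal U$ presents $J_w$. Otherwise, it presents the closed left half of $J_w$ and then its right endpoint. While computing, it keeps the last interval, initially $[1,1]$.

Suppose that $c\in J_w$ avoids all presented intervals. Then $w\in\mathcal T_\alpha$, and $c\in J_{wi}$ for some $i$. Starting from the root, we obtain an infinite branch. Conversely, the intervals along an infinite branch have a common point, which is interior to each of them. This point avoids the intervals presented for nodes on the branch. It also lies outside $J_w$ for every other node $w$.

*The integer case.* Let $S\in\Gamma$ not be uniform. Take $p,q\in S$ and a vector $d$ that is a direction at $q$ but not at $p$. Scale $d$ to an integer vector divisible by all moduli in a formula for $S$. Then membership in $S$ is eventually constant along each ray with step $d$. So there is a $K\ge0$ such that $p+zd\notin S$ and $q+zd\in S$ for all integers $z>K$.

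Number the nodes of $\mathbb N^*$ computably, so that the root is 0 and parents precede their children. The automaton $\mathcal U$ makes a *start* step and then works in rounds $j=1,2,\dots$. In round $j$, it uses *idle* steps to compute the parent $a$ of node $j$ and the bit $b$ that says whether $j\in\mathcal T_\alpha$. It then makes $j$ *tick* steps and one *closing* step. A variable of $\mathcal U$ indicates the kind of the current step.

The automaton $\mathcal W$ has one accepting state and one loop for each kind of step. Its variables are $c,\lambda,m,y,z,v$. Every label contains $0\le\lambda\le1$, together with the following constraints.

- *Start:* $c'=m'=0$.
- *Idle:* $c,\lambda,m,y$ are unchanged.
- *Tick:* $m'=m+\lambda$, and $c,\lambda,y$ are unchanged.
- *Closing:*
$$\lambda\le b,\quad |c-a|\le j-m,\quad |c'-j|\le j-m,\quad |c'-c|\le m,\quad m'=0,$$
$$z\ge0,\quad v=p+\lambda(q-p)+zd,\quad S(v),\quad y'=y+z-K-1,\quad y'\ge0 .$$

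The instance is over Γ and is 1-guided. In the closing step of round $j$, we have $m=\lambda j$ and $0\le a,c<j$. If $\lambda=0$, the first line amounts to $c'=c$ and the reset of $m$. If $\lambda=1$, it requires that $j\in\mathcal T_\alpha$, that $c$ is the parent of $j$, and that $c'=j$. So the rounds with $\lambda=1$ follow a path from the root of $\mathcal T_\alpha$.

In a round with $\lambda=0$, the second line forces $z\le K$, so $y$ decreases. Since $y$ stays nonnegative, a witness has infinitely many rounds with $\lambda=1$. It therefore yields an infinite branch.

Conversely, given an infinite branch, set $\lambda=1$ exactly in the rounds of its nodes, and set $z=0$ in all other rounds. Choose the initial $y$, and $z>K$ in each round with $\lambda=1$, large enough to last until the next node of the branch. This is a witness, which completes the proof of (2).

For (3), apply these reductions to the predicate $v\le0\vee v\ge1$ over ℝ and to $v_1\ge1\vee v_2\le0$ over ℤ. Neither is tame. Split the loop that uses the predicate into one loop per disjunct. The resulting instance is equivalent and uses only linear inequalities. □
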